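# The Do-Calculus Derives Every Macro Identity in C-DMGs over DMGs When Clusters Have Enough Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster directed mixed graphs (C-DMGs) over directed mixed graphs (DMGs) summarize causal systems with feedback and hidden confounding. The three rules of the do-calculus are known to be sound in these graphs, and a rule that fails in a C-DMG is known to fail in some compatible DMG. However, this leaves open whether further rules exist. In this paper, we prove that every polynomial identity between macro interventional probabilities that holds in all compatible models can be derived from the three rules. We assume finite state spaces in which each cluster of a strongly connected component of $n\ge2$ clusters takes at least $2n+1$ values. Furthermore, we show that a condition growing polynomially in $n$ is unavoidable: on a directed cycle of $n\ge 3k^4\ln k$ clusters with $k$ values each, some valid identity has no derivation. Under the first condition, the do-calculus is also complete for identifying any rational function of macro effects from any collection of experiments.

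## 1 Introduction

Reasoning about interventions largely consists in turning one probabilistic expression into another. In acyclic models, the do-calculus (Pearl, 1995) supplies all the transformations needed to identify a causal effect from observations (Huang and Valtorta, 2006; Shpitser and Pearl, 2006) or from experiments (Lee et al., 2019; Kivva et al., 2023). For systems with feedback, Forré and Mooij (2020) introduced input/output structural causal models (ioSCMs). They gave a sound do-calculus based on $\sigma$-separation and a sound identification algorithm.

Often only a graph over clusters of variables is available. Such graphs have been studied when they are acyclic (Anand et al., 2023) and when they summarize an acyclic graph (Ferreira and Assaad, 2025a; Yvernes et al., 2025). Ferreira and Assaad (2025b) allowed cycles at both levels. They proved that the rules are sound in a C-DMG over DMGs, and that a rule which does not apply in the C-DMG does not apply in some compatible DMG. The second property, often called atomic completeness, concerns one step at a time and compares graphs with graphs. As they point out, it does not exclude valid rules outside the calculus.

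We therefore ask whether *every* valid equality can be derived. The closest earlier work concerns acyclic graphs. Evans (2018) proved that the constraints of Tian and Pearl (2002) are all the equality constraints on a discrete observational distribution. Kang and Tian (2007) studied polynomial constraints across interventional distributions, and Freni et al. (2026) studied the verification of a given formula. Our contributions concern cycles, where the answer turns out to depend on the state spaces:

- We prove that the do-calculus derives every valid macro identity in any C-DMG over DMGs, once the clusters in each component of size $n\ge 2$ have at least $2n+1$ values. The main step constructs finite ioSCMs in which the distributions of all loops vary independently.
- We prove that $2n+1$ cannot be replaced by a constant, or by any function that is $o((n/\log n)^{1/4})$.
- We deduce completeness for identifying arbitrary rational queries from arbitrary experiments, with a polynomial-time graphical criterion for conditional macro effects.

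Section 2 fixes the definitions. Section 3 states the results, and Section 4 discusses their limitations. The appendix contains the proofs.

## 2 Preliminaries

For a set $A$ of vertices, $\partial A$ denotes the parents of $A$ that lie outside $A$, and $\bar A=A\cup\partial A$. We write $[k]=\{1,\dots,k\}$.

**Definition 1 (Loops, components and districts).** A *loop* is a nonempty set that induces a strongly connected subgraph. Singletons are loops. The *components* of $A$ are the maximal loops contained in $A$. A *sink* of $A$ is a component with no directed edge to the rest of $A$. The *districts* of $A$ are the classes of the equivalence relation on $A$ generated by sharing a component or a bidirected edge. A set is *connected* if it has exactly one district.

These districts are the consolidated districts of Forré and Mooij (2020). We use their models, without input variables and with finite observed state spaces.

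**Definition 2 (ioSCM).** An ioSCM consists of observed variables, mutually independent latent variables, a directed graph without self-loops in which latent variables have no parents, and a measurable mechanism $g_L$ for every loop $L$ of observed variables. The mechanism maps the values of the observed and latent parents outside $L$ to values of $L$, and it may ignore some of its arguments. For all loops $L'\subseteq L$ and all values $x$, it satisfies
$$g_L(x)=x_L\ \Longrightarrow\ g_{L'}(x)=x_{L'}.\tag{1}$$
When all observed variables outside $A$ are fixed by intervention, the components of $A$ are evaluated in topological order by their mechanisms. The induced DMG keeps the directed edges between observed variables, and joins two distinct observed variables by a bidirected edge if they share a latent parent.

**Definition 3 (C-DMG over DMGs).** Partition the vertices of a DMG into clusters. The resulting C-DMG has the clusters as vertices. It has an edge $i\to j$ (or $i\leftrightarrow j$), possibly with $i=j$, exactly when the DMG has such an edge from a member of $i$ to a member of $j$. The DMG is then *compatible* with the C-DMG.

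From now on, $\mathcal G$ is a C-DMG with cluster set $V$. We fix an integer $k_i\ge2$ for each cluster and put $k_A=\prod_{i\in A}k_i$. A *model* is an ioSCM with a compatible DMG and a positive observational distribution, in which the joint values of cluster $i$ are numbered by $[k_i]$. A C-DMG does not say how these values are divided among the members of a cluster, so every division is allowed, including those with constant members. Corollary 1 treats prescribed divisions.

By (1), $\Pr(v_{V\setminus X}\mid do(v_X))\ge\Pr(v)$. All interventional probabilities of a model are therefore positive.

**Definition 4 ($\sigma$-separation).** A walk is *open* given $W$ if its endpoints are outside $W$, its colliders are in $W$, and each of its directed edges with tail in $W$ stays inside one component of the graph. Add a vertex $I_i$ and an edge $I_i\to i$ for every cluster, and delete all edges with an arrowhead in $Z$. We write $Y\perp X\mid W,do(Z)$ if this graph has no walk between $X$ and $Y$ that is open given $W\cup Z$.

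A *term* is a formal symbol $p(y\mid do(x))$, where $x$ and $y$ are values of disjoint sets of clusters. We abbreviate $p(y,w\mid do(x))/p(w\mid do(x))$ by $p(y\mid do(x),w)$. For disjoint $X,Y,Z,W\subseteq V$, the rules are:

1. $p(y\mid do(z),x,w)=p(y\mid do(z),w)$ if $Y\perp X\mid W,do(Z)$.
2. $p(y\mid do(z,x),w)=p(y\mid do(z),x,w)$ if $Y\perp I_X\mid X\cup W,do(Z)$.
3. $p(y\mid do(z,x),w)=p(y\mid do(z),w)$ if $Y\perp I_X\mid W,do(Z)$.

**Definition 5 (Valid and derivable identities).** Let $f,g$ be real polynomials in the terms and their inverses. The identity $f=g$ is *valid* if it holds in every model. It is *derivable*, written $f\equiv g$, if it follows by arithmetic from the three rules and the probability laws
$$p(\emptyset\mid do(x))=1,\qquad \sum_wp(y,w\mid do(x))=p(y\mid do(x)).$$
Formally, $f-g$ lies in the ideal generated by the differences of the two sides of these equations.

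Identities with nested quotients are covered by clearing denominators. By Theorem 3 of Ferreira and Assaad (2025b), the three rules hold in every model. Hence derivable identities are valid.

**Definition 6 (Ample state spaces).** The state spaces are *ample* if $k_i\ge 2|K|+1$ for every component $K$ of $V$ with $|K|\ge2$ and every $i\in K$.

Here $|K|$ counts clusters, not their members. A cluster that is alone in its component may be binary.

## 3 Completeness of the Do-Calculus in C-DMGs over DMGs

We first describe the degrees of freedom of the family of all macro interventional distributions. We then state the completeness theorem and show why it needs a condition on the state spaces. Finally, we draw the consequences for identification.

### 3.1 The free parameters of a C-DMG over DMGs

Following Tian and Pearl (2002), write $Q[A](v)=p(v_A\mid do(v_{V\setminus A}))$. For a connected set $S$, let $\mathcal W_S$ be the space of real functions of $v_{\bar S}$ that sum to zero over $v_L$ for each sink $L$ of $S$. Let $E_L$ denote the uniform average over $v_L$, and define
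$$\theta_S=\prod_{L\text{ sink of }S}(\mathrm{id}-E_L)\,Q[S],$$
with the arguments outside $\bar S$ set to $1$. In a model, $\theta_S$ is an element of $\mathcal W_S$. We fix bases of these spaces and let $\theta$ collect the coordinates of all the $\theta_S$. This is a variant of the nested Markov parameterization of Evans and Richardson (2019).

**Theorem 1 (Free parameters).**

*(a) For any state spaces, every term is derivably equal to a polynomial in $\theta$.*

*(b) If the state spaces are ample, the values that $\theta$ takes in models contain a nonempty open subset of $\bigoplus_{S\text{ connected}}\mathcal W_S$.*

**Example 1.** Let $\mathcal G$ be $X\rightleftarrows Y$, with five values per cluster. The connected sets are $\{X\}$, $\{Y\}$ and $\{X,Y\}$. The tables $p(x\mid do(y))$, $p(y\mid do(x))$ and $p(x,y)$ thus have $20+20+24$ free parameters. They obey the inequality $p(x,y)\le p(x\mid do(y))\,p(y\mid do(x))$, but no polynomial equality beyond the consequences of normalization.

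The difficulty in (b) comes from two competing demands. To move the distribution of a loop without moving those of its subloops, we need several equilibria to select from. Yet the noises are independent, so every combination of local mechanisms must have an equilibrium, and the selections must satisfy (1).

### 3.2 The identities derived by the do-calculus

The following theorem is our main result.

**Theorem 2 (Completeness for all macro identities).** *In any C-DMG over DMGs with ample state spaces, an identity is valid if and only if it is derivable.*

In particular, any sound rule that equates two rational expressions in macro probabilities is redundant. The statement refers to the models themselves, so it also covers identities that hold for different reasons in different compatible DMGs.

Let $\mathcal G^{\max}$ be the compatible DMG that contains every edge between distinct variables that $\mathcal G$ allows (Ferreira and Assaad, 2025b).

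**Corollary 1 (Prescribed micro state spaces).** *Prescribe a state space with at least two values for every micro variable, and suppose these spaces are ample for $\mathcal G^{\max}$. Every identity between micro-level terms that holds in all models with these spaces is derivable from the rules in $\mathcal G^{\max}$. If each cluster with several members has a directed self-loop, every such identity between macro terms is derivable from the rules in $\mathcal G$.*

Ampleness cannot simply be dropped.

**Example 2.** Let $X\rightleftarrows Y$ be binary singleton clusters, and put
$$\Delta(x,y)=p(x\mid do(y))\,p(y\mid do(x))-p(x,y).$$
This is the probability that $(x,y)$ solves both equations but is not selected. If $\Delta(1,1)>0$, each mechanism is the identity with positive probability. If $\Delta(1,2)>0$, each is the negation with positive probability. An identity and a negation have no common solution, so independence of the noises makes $\Delta(1,1)\Delta(1,2)=0$ valid. This identity is not derivable, because no nontrivial instance of a rule applies.

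A similar failure occurs for every fixed number of values.

**Theorem 3 (Incompleteness on long cycles).** *Let $\mathcal G$ be a directed cycle of $n$ singleton clusters with no bidirected edges, each with $k\ge2$ values. If $n\ge3k^4\ln k$, some valid polynomial identity is not derivable.*

The number of values that guarantees completeness for components of size at most $n$ therefore lies between $\Omega((n/\log n)^{1/4})$ and $2n+1$.

### 3.3 Identifiability: algebraic and graphical characterizations

Let $\mathcal A$ be a family of subsets of $V$. The *data* are the tables $Q[A]$ for $A\in\mathcal A$. The set $A$ stands for the experiment on $V\setminus A$, and $A=V$ stands for observation.

**Definition 7 (Identifiable query).** A *query* is a quotient $f/g$ of polynomials in the terms, with $g\ne0$ in some model. It is *identifiable from $\mathcal A$* if it takes the same value in any two models that have the same data and satisfy $g\neq0$.

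Queries include conditional effects, effects of randomized treatments, risk ratios and interaction contrasts.

**Definition 8 (Reachable set).** A set is *reachable from $A$* if it arises from $A$ by finitely many steps, each of which deletes a sink of the current set or keeps only one of its districts. It is *reachable from $\mathcal A$* if it is reachable from some $A\in\mathcal A$.

**Theorem 4 (Completeness for identification).** *For ample state spaces, the following are equivalent.*

1. *The query $f/g$ is identifiable from $\mathcal A$.*
2. *As a rational function of $\theta$, it depends only on the $\theta_S$ with $S$ reachable from $\mathcal A$.*
3. *There are polynomials $f',g'$ in the data such that $fg'\equiv f'g$, and $g'\ne0$ in every model with $g\ne0$.*

Each experiment here records all remaining clusters. When only margins are recorded, Kivva et al. (2026) show that an identifiable effect may have no everywhere-defined rational formula, even in an acyclic graph.

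For conditional effects, the second condition can be read off the graph. Let $X,Y,Z\subseteq V$ be disjoint with $Y\neq\emptyset$. Let $D$ be the set of ancestors of $Y\cup Z$, these sets included, in the subgraph induced by $V\setminus X$. Two districts $S,S'$ of $D$ are *linked* if $\bar S\cap\bar S'$ meets $D\setminus Z$. A district is *relevant* if it meets $Y$, or is joined by a chain of links to one that does.

**Theorem 5 (Conditional macro effects).** *If every relevant district is reachable from $\mathcal A$, then $p(y\mid do(x),z)$ is identifiable from $\mathcal A$ for all $x,y,z$. The converse holds when the state spaces are ample and all $k_i\ge3$. The condition can be checked in polynomial time.*

The acyclic counterpart of this criterion is due to Kivva et al. (2023).

**Example 3.** In $X\rightleftarrows W\rightleftarrows Y$, the only relevant district for $p(y\mid do(x))$ is $\{W,Y\}$, and it is reachable only from itself. With ample state spaces, this effect is not identifiable from observation together with all experiments other than $do(X)$, although there is no hidden confounding.

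## 4 Conclusion

We have shown that the three rules generate all polynomial identities between macro interventional probabilities in a C-DMG over DMGs, provided the clusters on cycles have enough values. We have also shown that the required number of values must grow polynomially with the size of the components.

Three limitations remain. First, the exponents $1/4$ and $1$ in our two bounds do not match. Second, our construction uses the freedom of an ioSCM to select among equilibria. It does not establish completeness for uniquely solvable models, or for C-DMGs whose underlying graph is known to be acyclic. Third, we treat equalities at fixed finite state spaces. We do not describe inequality constraints or bound the length of derivations.

## A Appendix

### A.1 Additional Notations and Properties

The identities in the first property go back to Tian and Pearl (2002) and, with cycles, to Forré and Mooij (2020). We check that they are derivable.

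**Property 1 (Factorization).** *Let $A\subseteq V$.*

*(a) $Q[A](v)\equiv Q[A](v')$ if $v$ and $v'$ agree on $\bar A$.*

*(b) $\sum_{v_L}Q[A]\equiv Q[A\setminus L]$ for every sink $L$ of $A$.*

*(c) Let $L_1,\dots,L_m$ be the components of $A$ in topological order, and put $A_t=L_1\cup\dots\cup L_t$. For every district $D$ of $A$,*
$$Q[D]\equiv\prod_{t:\,L_t\subseteq D}Q[A_t]/Q[A_{t-1}].$$
*Hence $Q[A]\equiv\prod_DQ[D]$.*

*Proof.* Consider Rule 3 with $W=\emptyset$. The vertices of $Z$ have no arrowheads, so an open walk from $I_X$ has no collider. It is therefore directed and avoids $Z$. Thus the rule applies whenever every directed path from $X$ to $Y$ meets $Z$. The choice $(X,Y,Z)=(V\setminus\bar A,A,\partial A)$ gives (a), and the choice $(L,A\setminus L,V\setminus A)$ gives (b).

For (c), put $D_t=D\cap A_t$ and suppose $L_t\subseteq D$. We claim that Rule 2 applies with
$$X=A_t\setminus D_t,\quad Y=L_t,\quad W=D_{t-1},\quad Z=V\setminus A_t.$$
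Otherwise, take an open walk from some $I_i$ with $i\in X$ to $L_t$, and stop it at its first vertex in $L_t$. It avoids $Z$, whose vertices have no arrowheads and are their own components. Any visit to an intervention vertex returns to the cluster it came from.

Every directed edge of this walk between clusters has its tail in $A_{t-1}=X\cup W$, because $L_t$ is a sink of $A_t$. Such an edge must stay in one component. So the walk never leaves the district of $A$ containing $i$, which contradicts $i\notin D$.

Rule 2 and (b) now give $Q[D_t]/Q[D_{t-1}]\equiv Q[A_t]/Q[A_{t-1}]$. Multiplying over the indices with $L_t\subseteq D$ proves (c). ∎

The next property extends the symmetric-difference argument of Evans (2018). For a loop $L$, note that $\mathcal W_L$ consists of all functions of $v_{\bar L}$ with zero sum over $v_L$.

**Property 2 (Product bases).** *For connected $S$, the space $\mathcal W_S$ has a basis of functions $w=\prod_Lw_L$, where $L$ ranges over the components of $S$ and $w_L\in\mathcal W_L$.*

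*Proof.* Such products lie in $\mathcal W_S$, since the variables of a sink occur only in its own factor. It suffices to show that they span after complexification. Identify $[k_i]$ with $\mathbb Z/k_i$. Then $\mathcal W_S$ is spanned by the characters $\chi=\prod_{i\in\bar S}\chi_i(v_i)$ that are nontrivial on every sink.

Give $\chi_i$ to the component containing $i$ if $i\in S$, and to a component containing a child of $i$ if $i\in\partial S$. If $\chi$ is trivial on a component $L$, then $L$ is not a sink. In that case, choose $i\in L$ with a child in another component $L'$, and a nontrivial character $\psi(v_i)$. Give $\psi$ to $L$ and $\psi^{-1}$ to $L'$.

The product is still $\chi$. Each component $L$ now holds a character of $v_{\bar L}$ that is nontrivial on $L$, and hence sums to zero over $v_L$. ∎

### A.2 Selecting Equilibria

In this subsection the state spaces are ample, each cluster is a single variable, and self-loops are ignored. Fix a linear order on $V$ and a component $K$ of $V$. Put $k=\min_{i\in K}k_i$.

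A *label* is a pair $\gamma=(L,a)$, where $L\subseteq K$ is a loop and $a$ is a value of $\bar L$. For $B\subseteq L$, let
$$\mathrm{Free}(B,a)=[k]\setminus\{a_i:i\in B\}.$$
This set is nonempty because $k>|K|$. Let $O_\gamma$ consist of $a_L$ and the constant tuples $(c,\dots,c)$ on $L$ with $c\in\mathrm{Free}(L,a)$. A *setting* gives each $i\in K$ a label whose loop contains $i$, and gives each label $\gamma$ an output $o_\gamma\in O_\gamma$.

Given a setting, a set $A\subseteq K$ and values $x$ outside $A$, the following procedure assigns values to $A$. Its contraction step resembles that of Edmonds (1967).

The unassigned vertices are partitioned into *blocks*, initially singletons. All vertices of a block have the same label. A block $B$ with label $\gamma=(L,a)$ scans $\partial B\subseteq\bar L$ in increasing order, skipping every assigned $j$ with $x_j=a_j$. There are three outcomes.

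- **(R1)** All of $\partial B$ is skipped. Then $B$ is *ready*, with value $a_B$ if $B\ne L$ and $o_\gamma$ if $B=L$.
- **(R2)** The scan stops at an assigned $j$. Then $B$ is *ready* with a constant value. The constant is $x_j$ if $x_j\in\mathrm{Free}(B,a)$, and $\min\mathrm{Free}(B,a)$ otherwise.
- **(W)** The scan stops at an unassigned $j$. Then $B$ *waits for* $j$.

Two kinds of moves are allowed.

- **Assign.** Give a ready block its value.
- **Close a cycle.** Suppose distinct blocks $B_1,\dots,B_r$ have labels $(L_s,a^s)$, and each $B_s$ waits for some $j_s\in B_{s+1}$, with indices modulo $r$. If the labels are all equal, merge the blocks. Otherwise, assign to all their vertices the least $c$ that lies in every $\mathrm{Free}(B_s,a^s)$ and differs from every $a^s_{j_s}$.

A cycle has $r\ge2$, so it can occur only when $|K|\ge 2$. The last move excludes at most $2|K|$ values, so $c$ exists by ampleness.

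**Property 3 (Compatible selections).**

*(a) The procedure assigns all of $A$, and its result $g_A(x)$ does not depend on the order of the moves. It depends only on $x_{\partial A}$, the labels of the vertices of $A$, and the outputs $o_{(L,a)}$ with $L\subseteq A$.*

*(b) If $g_A(x)=x_A$ and $A'\subseteq A$, then $g_{A'}(x)=x_{A'}$.*

*(c) Let $L$ be a loop. If all its vertices have one label $(L,a)$ with $a_{\partial L}=x_{\partial L}$, then $g_L(x)=o_{(L,a)}$. Otherwise $g_L(x)$ uses no output of the form $o_{(L,\cdot)}$.*

*Proof.* (a) Every move lowers the number of blocks. If blocks remain and none is ready, each waits for a vertex of another, so a cycle can be closed.

Each block waits for at most one vertex, so two distinct available moves involve disjoint sets of blocks. A scan used by one move ends in (R1), at an assigned vertex, or inside the blocks of that same move. The other move does not affect it. Hence the two moves commute, and the result is unique by the diamond lemma (Newman, 1942). The procedure reads only the listed quantities.

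(b) Fix a run on $A$, and let $B^1,\dots,B^m$ be the sets it assigns, in order. Each $B^t$ is the root of a tree. The children of a set formed by closing a cycle are the blocks of that cycle, and the leaves are singletons. Each non-root node $B$ waited for a vertex $j(B)$ in a sibling, after skipping only vertices that lie outside $A$ or in $B^1\cup\dots\cup B^{t-1}$.

We build a run on $A'$ with input $x$, in stages. After stage $t$, it has assigned the values $x$ to $A'\cap(B^1\cup\dots\cup B^t)$, and the other vertices of $A'$ are singleton blocks.

During stage $t$, a non-root node whose vertices are all still singleton blocks can be *rebuilt* by repeating the original merges. Indeed, each scan involved skips the same vertices and stops at the same unassigned vertex. There are three cases.

*Case 1: $B^t\subseteq A'$.* Rebuild the children of the root, if any, and repeat the moves that formed and assigned $B^t$. The scans are unchanged, and so is the value.

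*Case 2: $B^t\not\subseteq A'$, and $B^t$ was a block with label $(L,a)$ that received $a_{B^t}$ through (R1).* Put $B'=B^t\cap A'$, a proper subset of $L$. Every vertex $j\in\partial B'$ is already assigned $a_j$. As long as all assignments in $B'$ agree with $a$, blocks inside $B'$ wait only for vertices of $B'$, their cycles merge, and they become ready only through (R1), with their $a$-values. Moves inside $B'$ therefore assign $a_{B'}=x_{B'}$.

*Case 3: otherwise.* Then $B^t\not\subseteq A'$, and $x$ equals a constant $c$ on $B^t$. This constant came from (R2), from a constant output in (R1), or from a cycle with unequal labels. In each situation, every non-root node $B$, with label $(L,a)$, satisfies
$$c\in\mathrm{Free}(B,a)\quad\text{and}\quad c\ne a_{j(B)}.\tag{2}$$

We prove the following by induction up the tree: if each vertex of a node is either assigned $c$ or is a singleton block, and at least one is assigned, then moves inside the node can assign $c$ to all of it.

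This is clear for a leaf. For another node, complete by induction the children that contain an assigned vertex, and rebuild the other children. Suppose the successor of a rebuilt child $B$ on the cycle is complete. Then the scan of $B$ stops at $j(B)$, and (2) makes $B$ ready with value $c$ by (R2). Going backwards around the cycle completes every child.

The root satisfies the hypothesis because $B^t\setminus A'\neq\emptyset$. This finishes stage $t$.

(c) Suppose the stated condition holds. While $L$ is unassigned, a block $B\subsetneq L$ skips all assigned vertices and has a parent in $L\setminus B$, so it waits. Blocks therefore merge until they form $L$, which receives $o_{(L,a)}$. Conversely, this output is read only by the block $L$ with label $(L,a)$ under (R1), which forces the stated condition. ∎

Now carry out this construction in every component of $V$. Draw the label of each vertex uniformly among those allowed, and draw each $o_\gamma$ from a law $\pi_\gamma$ on $O_\gamma$, all independently. Put
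$$q_L(v)=\Pr\big(g_L(v_{\partial L})=v_L\big).$$
Let $q^0_L$ be this kernel when every $\pi_\gamma$ is the uniform law $\pi^0_\gamma$. It is positive by Property 3(c).

**Property 4 (Loop kernels vary independently).** *There is $\varepsilon>0$ such that, for any functions $h_L\in\mathcal W_L$ with $\|h_L\|_\infty<\varepsilon$, some laws $\pi_\gamma$ give $q_L=q_L^0+h_L>0$ for all loops $L$ at once. Moreover, $\pi_{(L,a)}$ can be taken to depend only on the $h_{L'}$ with $L'\subseteq L$.*

*Proof.* Let $\eta_L>0$ be the probability that all vertices of $L$ draw one given label $(L,a)$. By Property 3, for each value $z$ of $\partial L$,
$$q_L(\cdot\mid z)=\eta_L\sum_{a:\,a_{\partial L}=z}\pi_{(L,a)}+r_L(\cdot\mid z).$$
Here $r_L$ is a polynomial in the laws attached to loops $L'\subsetneq L$, and its total mass does not depend on these laws.

Let $T_L$ be the linear map that the first summand defines on families of zero-sum signed measures on the sets $O_{(L,a)}$. We claim that $T_L$ is onto $\mathcal W_L$. Fix $z$. Every value $a_L$ lies in $O_{(L,a)}$ together with a constant tuple from $[k]$. For $a_L=(1,\dots,1)$, this set contains all such constant tuples. So differences of point masses within these sets span all zero-sum functions of $v_L$, which proves the claim.

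Fix a linear right inverse $T_L^{-1}$, and define by induction on $|L|$
$$\pi_{(L,\cdot)}=\pi^0_{(L,\cdot)}+T_L^{-1}\big(h_L-r_L(\pi)+r_L(\pi^0)\big).$$
This is a polynomial in $(h_{L'})_{L'\subseteq L}$ and equals $\pi^0_{(L,\cdot)}$ at $h=0$. For small $h$ it therefore defines probability laws, which have the required positive kernels. ∎

### A.3 Proof of Theorem 1

(a) Define tables $\Phi_A$ of polynomials in $\theta$ by induction on $|A|$. Put $\Phi_\emptyset=1$. If $A$ has several districts $D$, put $\Phi_A=\prod_D\Phi_D$. If $S$ is connected, put
$$\Phi_S=\theta_S-\sum_{J\ne\emptyset}(-1)^{|J|}\,\Phi_{S\setminus\bigcup J}\big/k_{\bigcup J},\tag{3}$$
where $J$ ranges over sets of sinks of $S$.

Expanding the definition of $\theta_S$ and using Property 1 gives $Q[A]\equiv\Phi_A$ by induction. Every term is derivably a marginal of some $Q[A]$, which proves (a). The recursion also shows that $\Phi_A$ involves only the $\theta_S$ with $S$ reachable from $A$.

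(b) We first treat each cluster as a single variable and ignore self-loops. We perturb the model of Property 4 with random signs, in the spirit of the parity models of Shpitser and Pearl (2006) and the local analysis of Evans (2018).

*Perturbations.* For each connected $S$, fix a basis as in Property 2. For a basis element $w=\prod_Lw_L$, write $S(w)=S$. Choose bidirected edges that form a spanning tree on the components of $S$, and put a uniform sign on each of them. All signs are independent, also across different $w$.

Let $\sigma_{w,L}$ be the product of the signs of the tree edges at the component $L$. The product of $\sigma_{w,L}$ over all components of $S$ is $1$. Over a nonempty proper subfamily it has mean $0$, because some tree edge occurs exactly once.

Given small real numbers $t_w$, choose numbers $t_{w,L}$ of equal absolute value with $\prod_Lt_{w,L}=t_w$. For every loop $L$, put
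$$h_L=\sum_{w:\ L\text{ is a component of }S(w)}\sigma_{w,L}\,t_{w,L}\,w_L.$$
For $t=(t_w)$ near $0$, Property 4 applies for all values of the signs. It yields laws $\pi_\gamma$ that depend on the signs.

*The ioSCM.* Each bidirected edge gets a latent variable holding its signs. Each vertex $i$ gets a private latent variable. It holds the label of $i$, and an independent uniform variable $\xi_{(L,a)}$ for each label with $\min L=i$. The output $o_\gamma$ is sampled from $\pi_\gamma$ by means of $\xi_\gamma$. The mechanisms are the functions $g_L$ of Property 3.

By Properties 3(a) and 4, $g_L$ reads only observed and latent parents of $L$. By Property 3(b), condition (1) holds for all latent values. We have thus defined an ioSCM with the required graph.

*Its distributions.* Given the signs, the mechanisms of disjoint loops use disjoint sets of private variables and are independent. Hence
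$$Q[A]=\mathbb E\prod_{L\text{ component of }A}(q_L^0+h_L)>0.$$
Expand this product for a connected set $A=S$. A summand has mean zero unless, for each $w$, it uses all the factors $w_L$ or none of them. In the surviving summands the signs cancel, and the sets $S(w)$ used are disjoint subsets of $S$. Therefore
$$Q[S]=\sum_{w:\,S(w)=S}t_w\,w+\big(\text{a polynomial in the }t_w\text{ with }S(w)\subsetneq S\big).$$

The operator defining $\theta_S$ fixes $\mathcal W_S$, so $\theta_S$ has the same form. The map $t\mapsto\theta$ is thus triangular with respect to inclusion, and has a polynomial inverse. It sends a neighborhood of $0$ onto an open set.

*Clusters.* Let one member of each cluster carry the variable just constructed, and let the other members be constant. A cluster with a self-loop has a second member. We realize that self-loop by an edge of the same type from the carrier to this member, which the mechanisms ignore. This creates no new loop with more than one vertex. The resulting ioSCM is a model of $\mathcal G$ with the same $\theta$. ∎

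### A.4 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* We already know that derivable identities are valid. Conversely, let $f=g$ be valid. Choose a product $m$ of terms such that $m(f-g)$ contains no inverses. By Theorem 1(a), $m(f-g)\equiv F(\theta)$ for a polynomial $F$.

By soundness, $F(\theta)$ vanishes in every model. By Theorem 1(b), $F$ vanishes on a nonempty open set, so $F=0$. Since $m$ is invertible, $f\equiv g$. ∎

*Corollary 1.* Every model of $\mathcal G^{\max}$, viewed as a C-DMG with singleton clusters, is compatible with $\mathcal G$. The first claim therefore follows from Theorem 2 for $\mathcal G^{\max}$.

Under the additional hypothesis, each cluster is a loop of $\mathcal G^{\max}$. Replacing a set of clusters by the union of its members then preserves components, sinks, districts and outside parents. So the parameters $\theta_S$ of $\mathcal G$ are among those of $\mathcal G^{\max}$. By Theorem 1(b), they fill an open set in models with the prescribed state spaces. The proof of Theorem 2 now applies to $\mathcal G$. ∎

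### A.5 Proof of Theorem 3

Number the vertices along the cycle modulo $n$, and write $q_t$ for the table $Q[\{t\}]$, viewed as a kernel from $v_{t-1}$ to $v_t$.

Let $H\subset\mathbb R^k$ be the space of zero-sum vectors. For a map $f:[k]\to[k]$, let $f_0$ be the restriction to $H$ of the linear map $e_a\mapsto e_{f(a)}$. Then $f_0=0$ exactly when $f$ is constant. Also
$$\operatorname{tr}f_0=\mathrm{fix}(f)-1,$$
where $\mathrm{fix}$ counts fixed points. Call a set $F$ of maps *spanning* if the $f_0$ with $f\in F$ span $\mathrm{End}(H)$. The composites of members of spanning sets again form a spanning set.

For each non-spanning $F$, choose a nonzero linear functional $\ell_F$ on $\mathrm{End}(H)$ that vanishes on all $f_0$ with $f\in F$. Put
$$\Delta(v)=\prod_tq_t(v_t\mid v_{t-1})-p(v),\qquad \Pi=\prod_v\Delta(v)\cdot\prod_{t,F}\ell_F(q_t|_H).$$
We show that $\Pi=0$ is valid but not derivable.

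**Step 1: the identity is not derivable.** Choose any positive kernels $q_t$ and any positive distribution $p(v)$. Define $Q[A]=\prod_{t\in A}q_t$ for $A\ne V$, and define the other terms by marginalization.

Rules with $Z\neq\emptyset$ hold, since their terms are those of an acyclic model on the graph with the edges into $Z$ removed. No rule with $Z=\emptyset$ and nonempty $X,Y$ applies, since a directed path along the cycle is open whichever of its interior vertices are conditioned on. So these numbers satisfy all derivable identities.

Each factor of $\Pi$ is a nonzero polynomial on the affine space of normalized tables $(q_1,\dots,q_n,p)$. Hence some positive choice has $\Pi\ne0$.

For validity, suppose that a model has $\Pi\neq0$. Its single-vertex mechanisms are independent random maps $f_t:[k]\to[k]$. Let $F_t$ be the support of $f_t$. Since $q_t|_H=\mathbb E\,(f_t)_0$, each $F_t$ is spanning. By (1) and independence, every composite $f_n\circ\dots\circ f_1$ with $f_t\in F_t$ has a fixed point.

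**Step 2: short segments give strongly connected graphs.** Consider $k+1$ consecutive positions, numbered $1,\dots,k+1$ within this step, and fix values $a\ne b$. Let $\Gamma_t$ be the digraph on $[k]$ with an edge $g(a)\to g(b)$ for each $g\in F_t\circ\dots\circ F_1$ with $g(a)\ne g(b)$. We claim that $\Gamma_{k+1}$ is strongly connected.

The vectors $e_{g(b)}-e_{g(a)}$ span $H$, so $\Gamma_t$ is connected as an undirected graph. Every $f\in F_{t+1}$ either collapses an edge of $\Gamma_t$ or sends it to an edge of $\Gamma_{t+1}$.

Suppose an edge $c\to d$ lies on a directed cycle of $\Gamma_t$. Its uncollapsed images lie on directed cycles of $\Gamma_{t+1}$. They also connect $[k]$, because $F_{t+1}$ is spanning. So $\Gamma_{t+1}$ is strongly connected, and by the same argument so are the later graphs.

If the claim fails, then $\Gamma_1,\dots,\Gamma_k$ are all acyclic. Choose $v_t$ to be a source of $\Gamma_t$ for odd $t\le k$, and a sink for even $t\le k$. A map $f\in F_{t+1}$ with $f(v_t)=v_{t+1}$ must collapse every edge at $v_t$. It therefore sends a point at undirected distance $r\ge1$ from $v_t$ to a point at distance at most $r-1$ from $v_{t+1}$. Distances in $\Gamma_1$ are at most $k-1$. So any maps $f_2,\dots,f_k$ that follow $v_1,\dots,v_k$ compose to a constant.

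Extend these values to an assignment $v$ of the whole cycle. Almost surely, whenever $v$ solves all $n$ equations, it is their only solution and is selected. Thus $\Delta(v)=0$, contradicting $\Pi\neq0$. This proves the claim.

**Step 3: cancellation accumulates.** Let $M=\lceil\frac32k^3\ln k\rceil$. The hypothesis on $n$ gives $n>M(k+1)$. Split the first $M(k+1)$ positions into $M$ segments of length $k+1$.

For a random map $s$, let $h(a,b)=\Pr(s(a)\ne s(b))$, and let $\delta(a,b)$ be the total variation distance between the laws of $s(a)$ and $s(b)$. The function $h$ satisfies the triangle inequality. We construct a random composite $s$ of maps from the supports on the last $j$ segments, such that $h$ is not identically zero and
$$\delta\le\rho_jh,\qquad\rho_j=(1-2/k^3)^j.\tag{4}$$
The distribution of $s$ is auxiliary and need not be that of the model. For $j=0$, take the identity.

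Given $s$, let $D=h(c,d)>0$ be the maximum of $h$. Apply Step 2 to the preceding segment. For each pair $a<b$, choose in its graph $\Gamma_{k+1}$ a closed directed walk through $c$ and $d$ with at most $2(k-1)$ edges. For each edge of this walk, choose a composite $g$ over the segment for which $g(a)\to g(b)$ is that edge. List all the chosen maps, with repetitions, as $g_1,\dots,g_N$. Then $N\le k^3$.

Put $s'=s\circ g_I$, where $I$ is uniform on $[N]$ and independent of $s$. Let $h',\delta'$ be its two functions. In the difference between the laws of $s'(a)$ and $s'(b)$, the contributions of the walk chosen for $(a,b)$ telescope to zero. Their contribution to $h'(a,b)$ is at least $2D/N$, by the triangle inequality. In particular $h'(a,b)>0$. Bounding the other contributions by (4), and using $h'\le D$, we obtain
$$\delta'(a,b)\le\rho_j\big(h'(a,b)-2D/N\big)\le\rho_j(1-2/N)\,h'(a,b)\le\rho_{j+1}h'(a,b).$$
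This completes the induction. Note that $\rho_M\le e^{-2M/k^3}\le k^{-3}$.

**Step 4: contradiction.** Take the map $s$ for $j=M$, and let $D=\max h>0$. The composites over the remaining positions form a spanning set. Choose $(k-1)^2$ of them whose restrictions to $H$ form a basis of $\mathrm{End}(H)$. Summing over these maps $u$, put
$$\Lambda=\sum_u\big(\mathrm{fix}(u\circ s)-1\big)=\sum_u\operatorname{tr}(u_0s_0).$$
Each summand is a nonnegative integer. If $s$ is not constant, then $s_0\ne0$, so some summand is nonzero. Hence $\mathbb E\Lambda\ge\Pr(s\text{ is not constant})\ge D$.

On the other hand, for each $u$,
$$\mathbb E\,\mathrm{fix}(u\circ s)-1=\sum_a\Big(\Pr\big(u(s(a))=a\big)-\Pr\big(u(s(1))=a\big)\Big)\le\sum_{a\ne1}\delta(a,1)\le(k-1)\rho_MD.$$
Thus $\mathbb E\Lambda\le(k-1)^3k^{-3}D<D$, a contradiction. So $\Pi=0$ in every model. ∎

### A.6 Proof of Theorem 4

Write $f\equiv\hat f(\theta)$ and $g\equiv\hat g(\theta)$. By Theorem 1, these polynomials exist and are unique. Soundness gives (3) $\Rightarrow$ (1).

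*(1) $\Rightarrow$ (2).* Suppose $\hat f/\hat g$ depends on a coordinate of some $\theta_S$ with $S$ not reachable from $\mathcal A$. Its partial derivative in that coordinate is a nonzero rational function. So the open set of Theorem 1(b) contains a point at which both $\hat g$ and this derivative are nonzero. Moving that coordinate slightly gives two models with different values of the query. Their data agree, because no $\Phi_A$ with $A\in\mathcal A$ involves $\theta_S$.

*(2) $\Rightarrow$ (3).* For every reachable $B$, the entries of $Q[B]$ are derivably quotients of polynomials in the data, with a common denominator that is derivably a product of terms. This follows by induction on the steps in Definition 8. Deleting a sink takes a marginal, by Property 1(b). Keeping a district takes a product of ratios of marginals, by Property 1(b) and (c). The numerator of each marginal is itself derivably a product of terms, being the old denominator times a term. By linearity, the entries of $\theta_S$ have the same form for reachable $S$.

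By (2) and unique factorization, $\hat f=rf_1$ and $\hat g=rg_1$ for polynomials $r,f_1,g_1$, where $f_1,g_1$ involve only reachable parameters. Substitute the quotients above and clear denominators. This gives polynomials $f',g'$ in the data and a product $m$ of terms with
$$f'\equiv mf_1(\theta),\qquad g'\equiv mg_1(\theta).$$
Then $fg'\equiv f'g$. In a model with $g\ne0$, we have $g_1(\theta)\ne0$ and $m>0$, so $g'\ne0$. ∎

### A.7 Proof of Theorem 5

*Sufficiency.* The set $D$ arises from $V\setminus X$ by deleting sinks. By Property 1,
$$p(y,z\mid do(x))\equiv\sum_{v_{D\setminus(Y\cup Z)}}\ \prod_{S\text{ district of }D}Q[S].$$
Let $U$ be the set of vertices of $D\setminus Z$ that lie in $\bar S$ for some relevant $S$. It contains $Y$. The factors of the other districts involve no vertex of $U$, so they cancel on conditioning:
$$p(y\mid do(x),z)=\frac{N(y)}{\sum_{y'}N(y')},\qquad N(y)=\sum_{v_{U\setminus Y}}\ \prod_{S\text{ relevant}}Q[S].$$
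By Property 1, the data determine $Q[S]$ for every reachable $S$. This proves sufficiency.

*Necessity.* Suppose the effect is identifiable and a relevant district $S_0$ is not reachable. For $b\in\{1,2\}$, let $v^b$ equal $x$ on $X$, $z$ on $Z$, and $b$ at every vertex of $D\setminus Z$. Put $y^b=v^b_Y$. By Theorem 4, the rational function $N(y^1)/N(y^2)$ does not depend on $\theta_{S_0}$.

By (3), $\Phi_S-\theta_S$ involves only parameters of proper subsets of $S$. The districts are disjoint. So if we multiply all relevant $\theta_S$ by $\lambda$ and let $\lambda\to\infty$, the ratio tends to $T(y^1)/T(y^2)$, where
$$T(y)=\sum_{v_{U\setminus Y}}\ \prod_{S\text{ relevant}}\theta_S,$$
provided $T(y^2)\neq0$. This limit cannot depend on $\theta_{S_0}$ either.

Since all $k_i\ge3$, there is an assignment $v^0$ of $D$ that differs from both $v^1$ and $v^2$ at every vertex. Let $R_S$ be $\bar S$ with the sinks of $S$ removed. For positive constants $c_{S,b}$, take
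$$\theta_S(v)=\sum_{b=1}^2c_{S,b}\,\mathbf 1[v_{R_S}=v^b_{R_S}]\prod_{L\text{ sink of }S}\big(\mathbf 1[v_L=v_L^b]-\mathbf 1[v_L=v_L^0]\big).$$
This function lies in $\mathcal W_S$.

Expand $T(y^b)$. A nonzero summand selects an index $b(S)$ for each relevant district, and it uses no factor $\mathbf 1[v_L=v^0_L]$. The latter is clear if $L$ meets $Y\cup Z$. Otherwise, since $L$ consists of ancestors of $Y\cup Z$, some $j\in L$ has a child in $D\setminus L$. That child lies in another district $S'$, because $L$ is a sink of $S$. Then $S'$ is relevant and $j\in R_{S'}$, which forces $v_j\neq v_j^0$.

Thus $v$ agrees with $v^{b(S)}$ on $\bar S$. Linked districts have the same index, and districts meeting $Y$ have index $b$. Hence $T(y^b)=\prod_Sc_{S,b}$. The ratio $T(y^1)/T(y^2)$ varies with $c_{S_0,1}$, a contradiction.

*Running time.* To test whether a connected set $S\subseteq A$ is reachable from $A$, alternate two operations until nothing changes. First keep only the ancestors of $S$ in the subgraph induced by the current set. Then keep only the district containing $S$. This takes polynomial time, and the result $A^*\supseteq S$ is reachable from $A$.

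Now take any sequence of steps from $A$ to $S$. Every set in it contains $A^*$. Indeed, a deleted sink is disjoint from $S$, so it cannot meet $A^*$, whose vertices all have directed paths to $S$ within $A^*$. A retained district contains $S$, and hence the connected set $A^*$. Therefore $S$ is reachable from $A$ exactly when $A^*=S$. ∎
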